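# Tight Rates for Forgetting in Multi-Stage LLM Supervised Fine-Tuning and Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM post-training must serve two objectives, supervised fine-tuning (SFT) and preference learning (DPO), and is usually organized in stages that each optimize one of them. For softmax policies, Fernando et al. (2024) proved that two long stages can leave a constant optimality gap, while choosing the objective at random in each of $T$ steps gives a gap of $O(\log T/\sqrt T)$. We determine, up to constants, the best worst-case gap with $K$ stages and $T$ steps, over all stage lengths and step sizes. Over general convex parameter sets it is $\Theta(K^{-1/2})$. Without constraints it is $\Theta(K^{-4/5}+T^{-1/2})$. Hence order $T^{5/8}$ stages are necessary and sufficient to match fully joint unconstrained training. Both rates are dimension-free and are attained by the last iterate of a mirrored alternation schedule.

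## 1 Introduction

A pretrained LLM is typically adapted by SFT on demonstrations and by preference learning, for example DPO (Rafailov et al., 2023). When the two are run one after the other, the later stage undoes part of the earlier one.

Fernando et al. (2024) analyzed this effect for softmax policies, where both objectives are convex. Their Theorem 3.3 gives data on which DPO followed by SFT, with equal and sufficiently long stages, ends with a gap of $\Omega(1)$ on the weighted objective. Their Theorem 4.1 shows that ALRIGHT, which draws the objective anew at every step, reaches a gap of $O(\log T/\sqrt T)$.

These results concern two extremes: one change of objective, or order $T$ changes. They do not say whether early stopping or tuned learning rates can repair sequential training, or how much additional stages help. For intermediate schedules, the best guarantee we know comes from the theory of incremental gradient methods and is of order $K^{-2/3}$ (Mishchenko et al., 2020; Cai and Diakonikolas, 2024).

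**Our contributions.** We give matching bounds as a function of the number of stages $K$.

**C1) Lower bounds for every staged schedule.** We extend the two-stage lower bound to any number of stages, any order, any stage lengths, any nonnegative step sizes and any trade-off $\lambda\in(0,1)$. The gap is $\Omega(K^{-1/2})$ when projections are allowed (Theorem 3.1) and $\Omega(K^{-4/5})$ without constraints (Theorem 3.2).

**C2) A schedule that attains both bounds.** Mirrored alternation with linearly decaying step sizes has gap $O(K^{-1/2})$ over any closed convex set. Without constraints its gap is $O(K^{-4/5}+T^{-1/2})$, which improves on the exponent $2/3$ for these losses (Theorem 4.1).

**C3) The number of stages needed for joint performance.** The optimal rate $T^{-1/2}$ requires order $T$ stages with constraints and order $T^{5/8}$ stages without them (Corollary 4.3).

**Technical challenges.** A lower bound for all schedules cannot follow one explicit trajectory, and it must survive schedules in which the errors of different stages cancel. We use the curvature of the sigmoid to create an error with the same sign under both objectives, and we track it with a potential that can drop appreciably only at a change of objective or through sampling noise. For the upper bound, the usual estimates treat the error of a cycle as an arbitrary gradient bias. We instead treat it as a perturbation of the softmax probabilities, whose cost is a KL divergence of fourth order in the cycle length.

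## 2 Preliminaries

*Model.* We use the setting of Fernando et al. (2024). The policy is $\pi_\theta(y|x)\propto\exp(\theta^\top\phi_{y,x})$ on a finite response set. The parameter lies in a closed convex set $\Theta\subseteq\mathbb R^d$, and the reference policy has a fixed parameter $\theta_{\rm ref}$. We write $\sigma$ for the sigmoid and $\mathrm{sp}(z)=\log(1+e^z)$.

*DPO.* The objective $f_1=f_{\rm DPO}$ is the average, over a finite dataset of triples $(x,y_w,y_\ell)$, of
$$\mathrm{sp}\big(-\beta(\theta-\theta_{\rm ref})^\top(\phi_{y_w,x}-\phi_{y_\ell,x})\big).$$

*SFT.* The objective $f_0=f_{\rm SFT}$ is the average of $-\log\pi_\theta(y|x)$ over a finite dataset of pairs $(x,y)$.

*Performance metric and trade-off.* For $\lambda\in(0,1)$, let
$$F=\lambda f_1+(1-\lambda)f_0,\qquad G_{{\rm Mix},\lambda}(\theta)=F(\theta)-\min_\Theta F,\qquad \underline\lambda=\min\{\lambda,1-\lambda\}.$$

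**Assumption 2.1 (Bounded features and initial distance).** Every DPO example satisfies $\beta\|\phi_{y_w,x}-\phi_{y_\ell,x}\|\le R$. Every SFT example satisfies $\|\phi_{y',x}-\phi_{y,x}\|\le R$ for all $y'$. The initial point $\theta_1\in\Theta$ is within distance $D$ of a minimizer $\theta^*$ of $F$ over $\Theta$.

The feature bound $\|\phi_{y,x}\|\le\Phi$ of Fernando et al. gives $R=2\Phi\max\{1,\beta\}$. An *instance* is a choice of dimension, data, features, $\Theta$, $\theta_{\rm ref}$ and $\theta_1$ satisfying Assumption 2.1. It is *unconstrained* if $\Theta=\mathbb R^d$.

## 3 Multi-Stage DPO and SFT

### 3.1 Staged training

> **Algorithm 1: Staged DPO and SFT**
>
> Input: indices $i_t\in\{0,1\}$ and step sizes $\alpha_t\ge0$ for $t=1,\dots,T$.
>
> For $t=1,\dots,T$: draw a fresh uniform example from the dataset of $f_{i_t}$, let $g_t$ be the gradient of its loss at $\theta_t$, and set $\theta_{t+1}=\Pi_\Theta(\theta_t-\alpha_tg_t)$.
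>
> Output: $\hat\theta=\theta_{T+1}$.

A *stage* is a maximal run of equal indices. A *$K$-stage schedule* consists of deterministic step sizes and an index sequence with at most $K$ stages. The indices may be random, provided they are independent of the sampled examples. Sequential training has $K=2$. ALRIGHT has $1+2\lambda(1-\lambda)(T-1)$ stages on average.

### 3.2 Theoretical analysis of suboptimality

Our first bound holds for every run of Algorithm 1, however its indices and step sizes are chosen.

**Theorem 3.1 (Lower bound with projections).** *For all $R,D>0$ and $K\ge1$, there is an instance in $\mathbb R^3$ with one example per dataset such that, for every $\lambda\in(0,1)$ and every $T$, every run of Algorithm 1 with at most $K$ stages satisfies*
$$G_{{\rm Mix},\lambda}(\hat\theta)\ge\frac{\underline\lambda\,RD}{16\sqrt K}.$$

For $K=2$ this gives a constant gap on one dataset for all $\lambda$, with no condition on the stage lengths or step sizes. It also covers adaptive rules such as early stopping and the MAXRIGHT rule of Fernando et al.

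The construction uses the boundary of $\Theta$. The next theorem, our main lower bound, shows what remains when there is no boundary.

**Theorem 3.2 (Lower bound without constraints).** *There is an absolute constant $c>0$ with the following property. Let $\lambda\in(0,1)$, $RD\ge1$ and $K,T\ge1$. For every $K$-stage schedule there is an unconstrained instance on which*
$$\mathbb E\,G_{{\rm Mix},\lambda}(\hat\theta)\ge c\,\underline\lambda^6\min\Big\{1,\frac{R^2D^2}{K}\Big\}^{4/5}.$$
*Moreover, a single instance in $\mathbb R^2$, with four examples per dataset and depending only on $(\lambda,R,D,K)$, gives this bound for all $T$ and all $K$-stage schedules with $\alpha_t\le8/R^2$.*

**Remark 3.3.** The second statement includes schedules tuned with full knowledge of the data. The intuition for the exponent is as follows, with $R=D=1$. A stage whose step sizes sum to $h$ moves a fast coordinate by about $h$. Whichever way it moves, this exerts a force of order $h^2$ that pushes a slow coordinate away from its optimum, at a cost of order $h^4$ in the objective. On the other hand, $K$ such stages reduce the initial error only to $1/(hK)$. The two costs balance at $h=K^{-1/5}$.

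## 4 Optimal Staged Post-training

### 4.1 Mirrored alternation

> **Algorithm 2: Mirrored alternation**
>
> Input: $3\le K\le T$ and $h>0$. Set $n=\lfloor K/3\rfloor$ and $m=\lfloor T/(3n)\rfloor$.
>
> For cycles $k=1,\dots,n$, set $h_k=h(n-k+1)/n$ and perform, as in Algorithm 1:
> 1. $m$ DPO steps of size $\lambda h_k/(2m)$;
> 2. $m$ SFT steps of size $(1-\lambda)h_k/m$;
> 3. $m$ DPO steps of size $\lambda h_k/(2m)$.
>
> Output the last iterate. For $K\le2$, output $\theta_1$.

Adjacent DPO blocks merge, so there are at most $2n+1\le K$ stages. At most $T$ steps are used, and any remaining steps have size zero. Each step evaluates one objective and stores no extra state.

**Theorem 4.1 (Upper bound for mirrored alternation).** *Let $\lambda\in(0,1)$ and $K\le T$, and let Assumption 2.1 hold.*

*(a) For any closed convex $\Theta$, Algorithm 2 with $h=D/(R\sqrt K)$ satisfies*
$$\mathbb E\,G_{{\rm Mix},\lambda}(\hat\theta)\le\frac{6RD}{\sqrt K}.$$

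*(b) If $\Theta=\mathbb R^d$ and $\rho:=R^2D^2/K\le1$, Algorithm 2 with $h=R^{-2}\min\{\rho^{1/5}/8,\ RD\sqrt T/(3K)\}$ satisfies*
$$\mathbb E\,G_{{\rm Mix},\lambda}(\hat\theta)\le25\Big(\frac{R^2D^2}{K}\Big)^{4/5}+\frac{17RD}{\sqrt T}.$$

### 4.2 Optimality

The second term in (b) is the usual cost of sampling. We record that it is unavoidable for softmax losses too.

**Proposition 4.2.** *If $1\le R^2D^2\le T$, then for every $T$-step schedule there is an unconstrained instance with $\mathbb E\,G_{{\rm Mix},\lambda}(\hat\theta)\ge RD/(200\sqrt T)$.*

Let $\mathcal E_{\rm con}(K,T)$ be the infimum over $K$-stage schedules of the supremum over instances of $\mathbb E\,G_{{\rm Mix},\lambda}(\hat\theta)$. Define $\mathcal E_{\rm free}(K,T)$ in the same way using unconstrained instances. Combining the four results above gives both quantities.

**Corollary 4.3 (Minimax rates).** *For $1\le R^2D^2\le K\le T$, with constants depending only on $\lambda$,*
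$$\mathcal E_{\rm con}(K,T)\asymp\frac{RD}{\sqrt K},\qquad \mathcal E_{\rm free}(K,T)\asymp\Big(\frac{R^2D^2}{K}\Big)^{4/5}+\frac{RD}{\sqrt T}.$$
*In particular, a gap of order $RD/\sqrt T$ is attainable if and only if $K\gtrsim T$ in the first case, and if and only if $K\gtrsim(RD)^{3/4}T^{5/8}$ in the second.*

## 5 Related Work

**Forgetting in post-training.** The closest work is Fernando et al. (2024), whose model and metric we adopt. Niu et al. (2026) bound the increase of the SFT loss during a subsequent RL stage under a Polyak–Łojasiewicz condition. Neither gives a rate in the number of stages. The instance in Theorem 3.1 is related to the slow convergence of alternating projections, which Evron et al. (2022) connected to forgetting.

**Incremental and block-cyclic methods.** For smooth convex components, $K$ passes give error $O(K^{-2/3})$ for the average iterate (Mishchenko et al., 2020). The same holds up to logarithms for the last iterate (Cai and Diakonikolas, 2024; Liu and Zhou, 2024). Lower bounds for prescribed orderings with constant step sizes appear in Safran and Shamir (2020) and Li and Lyu (2024). Eichner et al. (2019) give oracle lower bounds under block-cyclic sampling. Our lower bounds concern plain SGD, but allow arbitrary orderings and time-varying step sizes.

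**Symmetric orderings.** The mirrored cycle is Strang (1968) splitting. Rajput et al. (2022) use reversed passes to accelerate SGD on strongly convex quadratics. They also prove a constant-step lower bound through a quantity that increases under every ordering, an idea our potential shares. Shaw and Whalley (2025) obtain fourth-order bias from symmetric minibatching with momentum on strongly convex problems. Theorem 3.2 is analogous to the order barrier for splitting with positive coefficients (Sheng, 1989; Suzuki, 1991), although its proof does not use that result. Our multiplicative control of softmax probabilities is in the spirit of Bach (2010). We are not aware of an earlier $K^{-4/5}$ upper or lower bound for this problem.

**Last iterate of SGD.** Recent bounds for smooth convex SGD (Attia et al., 2025; Garrigos et al., 2025; Schliserman and Koren, 2026) assume independent sampling from the full mixture at every step. In that regime, decaying step sizes are known to remove the logarithm (Jain et al., 2019; Zamani and Glineur, 2023; Defazio et al., 2023). We claim no novelty for this removal, and Theorem 4.1(a) and Proposition 4.2 use standard techniques. The main new results are Theorems 3.2 and 4.1(b).

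## 6 Discussion

With a fixed number of stages, no choice of stage lengths or learning rates removes the worst-case gap. Without constraints, however, switching at every step is unnecessary: mirrored stages of about $T^{3/8}$ steps already achieve the optimal rate.

Our results are theoretical and concern plain SGD on softmax policies with a fixed reference policy. They do not cover momentum, anchoring penalties or model merging. Theorem 3.2 assumes that the schedule does not react to the sampled examples, and its instance depends on $\lambda$. We have not determined the sharp dependence on $\lambda$, or the unconstrained rate when $K<R^2D^2$.

# Supplementary Material

## A Proofs for Theoretical Results

Appendix A.1 collects basic facts. Appendices A.2 and A.3 prove the lower bounds, A.4 proves the upper bounds, and A.5 proves Proposition 4.2. We abbreviate $G_{{\rm Mix},\lambda}$ to $G$.

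### A.1 Basic claims on the problem setup

Replacing $\theta$ by $\gamma\theta$, the features by $\phi/\gamma$ and the step sizes by $\gamma^2\alpha_t$ leaves the gap and the product $RD$ unchanged. We may therefore fix $R$ at any convenient value.

**Proposition A.1 (Common form of the losses).** *Every DPO or SFT example has a loss of the form*
$$\ell(\theta)=\log\sum_y\exp(a_y^\top\theta+b_y),\qquad\|a_y\|\le R.$$
*Let $p_y(\theta)=\exp(a_y^\top\theta+b_y-\ell(\theta))$. Then $\|\nabla\ell\|\le R$ and $0\preceq\nabla^2\ell\preceq R^2I$. For every probability vector $q$ and all $\theta,z$,*
$$\ell(\theta)-\ell(z)\le\Big\langle\sum_yq_ya_y,\ \theta-z\Big\rangle+\mathrm{KL}(q\,\|\,p(\theta)).\tag{1}$$
*Conversely, if $\|a\|\le R$, the loss $\mathrm{sp}(a^\top\theta)$ is realized both by a DPO example and by an SFT example, with two responses and $\theta_{\rm ref}=0$.*

*Proof.* For SFT, take the vectors $\phi_{y',x}-\phi_{y,x}$. For DPO, take the two vectors $0$ and $-\beta(\phi_{y_w,x}-\phi_{y_\ell,x})$. The gradient and Hessian of $\ell$ are the mean and covariance of $a_y$ under $p(\theta)$, which gives the two bounds. Next,
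$$\ell(\theta)=\sum_yq_y(a_y^\top\theta+b_y-\log q_y)+\mathrm{KL}(q\,\|\,p(\theta)).$$
Subtracting the same identity at $z$ and dropping $-\mathrm{KL}(q\|p(z))$ gives (1).

For the converse, give the chosen and rejected DPO responses the features $-a/(2\beta)$ and $a/(2\beta)$. Give the target and the other SFT response the features $-a/2$ and $a/2$. ∎

### A.2 Proof of Theorem 3.1

Take $R=1$ and $s=1/(2\sqrt K)$. Write $\theta=(u,w,z)$ and let
$$\Theta=\{z\ge su,\ z\ge|w|\},\qquad f_1=\mathrm{sp}\Big(\frac{z-w}2\Big),\qquad f_0=\mathrm{sp}\Big(\frac{z+w}2\Big).$$
Start at $\theta_1=(D/2,0,sD/2)$, so that $\|\theta_1\|\le D$. The origin minimizes both objectives on $\Theta$. Since $\mathrm{sp}(t)\ge\log2+t/2$, every $\theta\in\Theta$ satisfies
$$G(\theta)\ge\frac{\lambda(z-w)+(1-\lambda)(z+w)}4\ge\frac{\underline\lambda z}2\ge\frac{\underline\lambda su}2.\tag{2}$$

By the optimality conditions for projection onto a polyhedron, $\Pi_\Theta$ adds to its argument a vector
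$$\nu(-s,0,1)+\nu_+(0,1,1)+\nu_-(0,-1,1),\qquad\nu,\nu_\pm\ge0,$$
where $\nu>0$ only if the projected point has $z=su$. Gradient steps do not change $u$. Hence each iteration decreases $u$ by exactly $s\nu$, and $u\le D/2$ throughout.

Fix a stage. Let $L=z+w$ if it is a DPO stage and $L=z-w$ otherwise. Gradient steps in this stage leave $L$ unchanged, and each projection increases $L$ by at least $\nu$.

At the start of the stage, $L\ge0$. After the last iteration of the stage that has $\nu>0$, if there is one, $L\le2z=2su\le sD$. So the multipliers $\nu$ of the stage sum to at most $sD$, and $u$ decreases by at most $s^2D$.

After $K$ stages, $u\ge D/2-Ks^2D=D/4$. Now (2) gives $G(\hat\theta)\ge\underline\lambda D/(16\sqrt K)$. ∎

### A.3 Proof of Theorem 3.2

Take $R=2$, so that $D\ge1/2$. Put $\rho=\min\{1,4D^2/K\}$ and $M=2^{20}$, and define
$$r=\frac{\underline\lambda\,\rho^{1/5}}4,\qquad A=\frac{r^2}{51},\qquad\mu=\frac{\underline\lambda A}3,\qquad\delta=\frac\mu M,\qquad s=\frac\delta D.$$
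Then $\delta^2$ is an absolute constant times $\underline\lambda^6\rho^{4/5}$. It suffices to prove $\mathbb E\,G(\hat\theta)\ge\delta^2/2592$.

We have $r\le1/8$, $\delta\le r^2$, $\delta\le1/M$, $s\le2\delta$ and $Kr^5\le D^2$. Consequently,
$$2Ks^2Ar=\frac{2K\delta^2r^3}{51D^2}\le\frac\delta8.\tag{3}$$

Let $\tau_t=\sum_{j=t}^T\alpha_j$, with $\tau_{T+1}=0$. We distinguish two cases according to whether
$$\alpha_t\le\max\{2,\ \delta\sqrt{\tau_t}\}\quad\text{for all }t.\tag{4}$$
Schedules with $\alpha_t\le8/R^2=2$ satisfy (4). If the indices are random, we condition on them; neither instance below depends on them.

**Lemma A.2 (Large steps).** *If (4) fails, some unconstrained instance has $\mathbb E\,G(\hat\theta)\ge\delta^2/2592$.*

*Proof.* Suppose (4) fails at $t$. Write $\alpha=\alpha_t$ and let $d=\lceil8\tau_t/\alpha\rceil\le9\tau_t/\alpha$. Let both datasets consist of the $2d$ losses $\mathrm{sp}(\pm\theta[j])$, where $\theta[j]$ is the $j$-th coordinate. Start at the minimizer $0$. Then
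$$G(\theta)=\frac1d\sum_j\log\cosh(\theta[j]/2).$$

Let $J$ be the coordinate sampled at step $t$. The two equally likely signs lead to values of $\theta_{t+1}[J]$ that differ by exactly $\alpha$, because $\sigma(z)+\sigma(-z)=1$. So $|\theta_{t+1}[J]|\ge\alpha/2$ with probability at least $1/2$.

Conditionally on the first $t$ steps, the later steps move this coordinate by a total of at most $\tau_t/d\le\alpha/8$ in expectation. By Markov's inequality, $|\hat\theta[J]|\ge\alpha/4$ with probability at least $1/4$.

Convexity gives $\log\cosh z\ge z/9$ for $z\ge1/4$, and $\alpha>2$. Therefore
$$\mathbb E\,G(\hat\theta)\ge\frac1{4d}\cdot\frac\alpha{72}\ge\frac{\alpha^2}{2592\,\tau_t}\ge\frac{\delta^2}{2592}.\qquad∎$$

From now on, assume (4).

**The instance.** Write $\theta=(u,w)$, $v=su$ and $x=v-\log2$. Let
$$\psi(v,w)=\mathrm{sp}(-v+w)+\mathrm{sp}(-v-w)+\mathrm{sp}(v),$$
$$f_1=\tfrac14\big[\psi+\mathrm{sp}(-(1-\lambda)w)\big],\qquad f_0=\tfrac14\big[\psi+\mathrm{sp}(\lambda w)\big].$$
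Each objective averages four losses $\mathrm{sp}(a^\top\theta)$ with $\|a\|\le2$.

The gradient of $\psi$ vanishes at $x=w=0$. The convex function $\lambda\,\mathrm{sp}(-(1-\lambda)w)+(1-\lambda)\mathrm{sp}(\lambda w)$ has zero derivative at $w=0$. Hence $x=w=0$ minimizes $F$, and $G\ge(\psi-\min\psi)/4$. We start at $x=\delta$, $w=0$, which is at distance $\delta/s=D$ from the minimizer.

**Lemma A.3 (Growth).** *If $\max\{|x|,|w|\}\ge\delta/4$, then $G\ge\delta^2/384$.*

*Proof.* On the box $|x|,|w|\le1/8$, the arguments $-v\pm w$ lie in $[-1,1]$, where $\sigma'\ge1/6$. The first two terms of $\psi$ therefore have Hessian at least $I/3$ in the variables $(v,w)$. So $\psi-\min\psi\ge(x^2+w^2)/6$ on this box. In particular, $\psi-\min\psi\ge\delta^2/96$ when $\max\{|x|,|w|\}=\delta/4$. By convexity the same bound holds beyond that boundary. ∎

**The potential.** Let $\varepsilon_1=1$ and $\varepsilon_0=-1$. Set $i_{T+1}=i_T$ and define
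$$V_t=x_t+s^2A\,|w_t+\varepsilon_{i_t}r|.$$
Let $\mathbb E_t$ denote expectation conditional on the first $t-1$ samples.

**Lemma A.4 (Drift).** *There are random variables $Z_t$, determined by the first $t$ samples, such that $|Z_t|\le2$, $\mathbb E_tZ_t\ge(\mu-(x_t)_+)/4$, and*
$$V_{t+1}\ge V_t+s^2\alpha_tZ_t-2s^2Ar\,\mathbb 1\{i_{t+1}\ne i_t\}.$$

*Proof.* Let $i=i_t$, and let $\ell$ be the sampled loss as a function of $(v,w)$. The update is
$$x_{t+1}=x_t-s^2\alpha_t\partial_v\ell,\qquad w_{t+1}=w_t-\alpha_t\partial_w\ell.$$
Let $\chi\in\{\pm1\}$ be a sign of $w_t+\varepsilon_ir$, and put $Z_t=-\partial_v\ell-A\chi\,\partial_w\ell$. Then $|Z_t|\le1+A\le2$. The claimed inequality for $V_{t+1}$ follows from the convexity of the absolute value, together with the fact that changing $\varepsilon_i$ changes $|w+\varepsilon_ir|$ by at most $2r$.

For the mean, write $4\,\mathbb E_tZ_t=Q+A\chi U_i$, evaluated at $(x_t,w_t)$, where
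$$Q=\sigma(-v+w)+\sigma(-v-w)-\sigma(v),$$
$$U_1=-\partial_w\psi+(1-\lambda)\sigma(-(1-\lambda)w),\qquad U_0=-\partial_w\psi-\lambda\sigma(\lambda w).$$
At $x=0$, direct calculation and $\cosh w\ge1+w^2/2$ give
$$Q=\frac13-\frac3{5+4\cosh w}\ge\frac{\min\{w^2,1\}}{17}.$$
Also $\partial_vQ\in[-3/4,0]$. Hence, everywhere,
$$Q\ge\frac{\min\{w^2,1\}}{17}-x_+.\tag{5}$$
Furthermore, $|\partial_w\psi|=|\sigma(-v+w)-\sigma(-v-w)|\le\min\{1,|w|/2\}$, so $|U_i|\le2$.

If $|w|<r$, then $\chi=\varepsilon_i$. Since $r\le\underline\lambda/4\le1/8$,
$$\varepsilon_iU_i\ge\underline\lambda\Big(\frac12-\frac1{32}\Big)-\frac{\underline\lambda}8\ge\frac{\underline\lambda}3.$$
With (5), this gives $Q+A\chi U_i\ge\mu-x_+$.

If $|w|\ge r$, then (5) gives $Q+A\chi U_i\ge3A-x_+-2A\ge\mu-x_+$. ∎

**Lemma A.5 (Noise).** *Let $N_t=s^2\sum_{j=t}^T\alpha_j(Z_j-\mathbb E_jZ_j)$. With probability at least $1/2$,*
$$|N_t|\le\frac\delta{32}+\frac{\mu s^2\tau_t}{16}\quad\text{for all }1\le t\le T+1.\tag{6}$$

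*Proof.* Put $\tau^*=1/(Ms^2)$, so that $\mu s^2\tau^*=\delta$. For $k\ge0$, let $t_k$ be the first index with $\tau_{t_k}\le2^k\tau^*$. By (4) and $D\ge1/2$, every $j\ge t_k$ satisfies
$$\alpha_j\le\max\{2,\ 2^{k/2}D/\sqrt M\}\le4D\,2^{k/2}.$$
The summands of $N_{t_k}$ are martingale differences, so
$$\mathbb EN_{t_k}^2\le4s^4\cdot4D\,2^{k/2}\cdot2^k\tau^*=\frac{16\,\delta^2\,2^{3k/2}}{MD}\le\frac{32\,\delta^2\,2^{3k/2}}M.$$

Each $N_t$ with $t\ge t_k$ is a difference of two partial sums of the martingale started at $t_k$. Kolmogorov's maximal inequality for martingales gives
$$\mathbb P\Big(\max_{t\ge t_k}|N_t|>\frac{2^k\delta}{32}\Big)\le\frac{\mathbb EN_{t_k}^2}{(2^k\delta/64)^2}\le\frac{2^{17-k/2}}M.$$
These bounds sum over $k\ge0$ to less than $1/2$.

Suppose none of these events occurs. If $\tau_t\le\tau^*$, then $|N_t|\le\delta/32$. If $2^{k-1}\tau^*<\tau_t\le2^k\tau^*$ with $k\ge1$, then $|N_t|\le2^k\delta/32\le\mu s^2\tau_t/16$. ∎

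**Completing the proof.** We show that (6) implies $V_{T+1}\ge\delta/2$. We have $V_1\ge\delta$, and we may assume $V_{T+1}<\delta$. Let $t\le T$ be the last index with $V_t\ge\delta$.

For $t<j\le T$ we have $x_j\le V_j<\delta\le\mu/2$, so $\mathbb E_jZ_j\ge\mu/8$. Sum Lemma A.4 from $t$ to $T$, using $Z_t\ge-2$ for the first step and (3) for the changes of objective. This gives
$$V_{T+1}\ge\delta-2s^2\alpha_t+\frac{\mu s^2\tau_{t+1}}8+N_{t+1}-\frac\delta8\ \ge\ \frac{3\delta}4-3s^2\alpha_t+\frac{\mu s^2\tau_t}{16},$$
where the second inequality uses (6) and $\tau_{t+1}=\tau_t-\alpha_t$.

By (4), there are two possibilities. If $\alpha_t\le2$, then $3s^2\alpha_t\le24\delta^2\le\delta/4$. If $\alpha_t\le\delta\sqrt{\tau_t}$, then the AM–GM inequality gives
$$\frac\delta4+\frac{\mu s^2\tau_t}{16}\ge\frac{s\delta\sqrt{M\tau_t}}4\ge3s^2\alpha_t.$$
In both cases $V_{T+1}\ge\delta/2$.

It follows that either $x_{T+1}\ge\delta/4$ or $s^2A(|w_{T+1}|+r)\ge\delta/4$. By (3), $s^2Ar\le\delta/16$, so the second alternative gives $|w_{T+1}|\ge3r\ge\delta/4$. Lemmas A.3 and A.5 now yield $\mathbb E\,G(\hat\theta)\ge\delta^2/768$.

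The instance depends only on $(\lambda,R,D,K)$. Together with Lemma A.2, this proves both statements of the theorem. ∎

### A.4 Proof of Theorem 4.1

Take $R=1$. We first analyze one cycle. Denote its total step size by $\eta$, its iterates by $\theta_1,\dots,\theta_{3m+1}$, and its endpoints by $\theta=\theta_1$ and $\theta_+=\theta_{3m+1}$.

**Lemma A.6 (One cycle).** *Conditionally on the past, for every $z\in\Theta$ fixed before the cycle,*
$$\mathbb EF(\theta_+)-F(z)\le\frac{\|\theta-z\|^2-\mathbb E\|\theta_+-z\|^2}{2\eta}+e(\eta).\tag{7}$$
*In general one may take $e(\eta)=3\eta/2$. If $\Theta=\mathbb R^d$ and $\eta\le1/8$, one may take $e(\eta)=64\eta^4+6\eta/m$.*

*Proof.* Put $\lambda_1=\lambda$ and $\lambda_0=1-\lambda$. The step sizes satisfy
$$\sum_{t:\,i_t=i}\alpha_t=\lambda_i\eta,\qquad\alpha_t\le\eta/m,\qquad\sum_t\alpha_t^2\le\eta^2/m.$$
Since $\|g_t\|\le1$, any two iterates of the cycle are within distance $\eta$.

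*General $\Theta$.* Nonexpansiveness of the projection and convexity give
$$2\alpha_t\,\mathbb E[f_{i_t}(\theta_t)-f_{i_t}(z)]\le\mathbb E\|\theta_t-z\|^2-\mathbb E\|\theta_{t+1}-z\|^2+\alpha_t^2.$$
Sum over $t$ and use $f_{i_t}(\theta_+)\le f_{i_t}(\theta_t)+\eta$. This proves (7) with $e(\eta)=3\eta/2$.

*Unconstrained case.* Write $g_t=\nabla f_{i_t}(\theta_t)+\xi_t$. The $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le1$. So any partial sum of the terms $\alpha_t\xi_t$ has $L^2$ norm at most $\eta/\sqrt m$. Define
$$N=\sum_t\alpha_t\xi_t,\qquad\Delta_t=\theta_t-\theta_+=\sum_{j\ge t}\alpha_jg_j,\qquad\bar\Delta_i=\sum_{t:\,i_t=i}\frac{\alpha_t}{\lambda_i\eta}\,\Delta_t.$$

*Step 1: symmetry.* The reflection $t^*=3m+1-t$ preserves both $i_t$ and $\alpha_t$. Therefore
$$\Delta_t+\Delta_{t^*}-\Delta_1=\alpha_tg_t+\sum_{j>t}\alpha_j(g_j-g_{j^*}).$$
Smoothness gives $\|\nabla f_{i_j}(\theta_j)-\nabla f_{i_j}(\theta_{j^*})\|\le\eta$. The noise contributes the two partial sums $\sum_{j>t}\alpha_j\xi_j$ and $\sum_{j<t^*}\alpha_j\xi_j$. So the right side has $L^2$ norm at most $\eta/m+\eta^2+2\eta/\sqrt m$.

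Average over the steps with $i_t=i$, using the weights $\alpha_t/(\lambda_i\eta)$. For $W_i=\|2\bar\Delta_i-\Delta_1\|$ we obtain
$$(\mathbb EW_i^2)^{1/2}\le\eta^2+3\eta/\sqrt m.\tag{8}$$

*Step 2: averaged probabilities.* Fix an example of $f_i$, with $\ell$, $a_y$ and $p$ as in Proposition A.1. Set
$$q=\sum_{t:\,i_t=i}\frac{\alpha_t}{\lambda_i\eta}\,p(\theta_t),\qquad\varrho_y(\Delta)=\frac{p_y(\theta_++\Delta)}{p_y(\theta_+)}.$$
Differentiating,
$$\nabla\varrho_y=\varrho_y\,(a_y-\nabla\ell),\qquad\nabla^2\varrho_y=\varrho_y\big[(a_y-\nabla\ell)(a_y-\nabla\ell)^\top-\nabla^2\ell\big].$$
On the ball $\|\Delta\|\le\eta$ we have $\varrho_y\le e^{2\eta}\le3/2$, and hence $\|\nabla^2\varrho_y\|\le6$. Also $\varrho_y(0)=1$ and $\|\nabla\varrho_y(0)\|\le2$. Taylor's theorem at $0$, averaged over $t$, gives
$$\Big|\frac{q_y}{p_y(\theta_+)}-1\Big|\le2\|\bar\Delta_i\|+3\eta^2\le\|\Delta_1\|+W_i+3\eta^2.$$
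The KL divergence is at most the $\chi^2$ divergence. Using (8),
$$\mathbb E\,\mathrm{KL}(q\,\|\,p(\theta_+))\le2\,\mathbb E\|\Delta_1\|^2+2\Big(4\eta^2+\frac{3\eta}{\sqrt m}\Big)^2\le2\,\mathbb E\|\Delta_1\|^2+64\eta^4+\frac{36\eta^2}m.\tag{9}$$

*Step 3: descent.* For each example, $\sum_yq_ya_y$ is the weighted average of its gradients at the iterates with $i_t=i$. Apply (1) at $\theta_+$, average over each dataset, and combine the two datasets with weights $\lambda_i$. Since $\sum_t\alpha_t\nabla f_{i_t}(\theta_t)=\Delta_1-N$, this gives
$$\eta\,[F(\theta_+)-F(z)]\le\langle\Delta_1-N,\ \theta_+-z\rangle+\eta\,\overline{\mathrm{KL}},$$
where $\overline{\mathrm{KL}}$ is a convex combination of the divergences bounded in (9). We have
$$\langle\Delta_1,\theta_+-z\rangle=\tfrac12\big(\|\theta-z\|^2-\|\theta_+-z\|^2-\|\Delta_1\|^2\big),$$
$$-\langle N,\theta_+-z\rangle\le-\langle N,\theta-z\rangle+\|N\|^2+\tfrac14\|\Delta_1\|^2.$$
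Take expectations, using $\mathbb EN=0$, $\mathbb E\|N\|^2\le\eta^2/m$ and (9). The total coefficient of $\mathbb E\|\Delta_1\|^2$ is $2\eta-1/4\le0$. After division by $\eta$, the remaining error is
$$\frac\eta m+64\eta^4+\frac{36\eta^2}m\le64\eta^4+\frac{6\eta}m.\qquad∎$$

Let $\theta^{(k)}$ be the iterate after cycle $k$, and let $H_k=\sum_{j=k}^nh_j$. The next lemma is the suffix-averaging argument of Shamir and Zhang (2013), in the weighted form used by Defazio et al. (2023).

**Lemma A.7 (Last iterate).** *If (7) holds in every cycle, then*
$$\mathbb E\,G(\theta^{(n)})\le\frac{D^2}{2H_1}+\sum_{k=1}^n\frac{h_k\,e(h_k)}{H_k}.$$

*Proof.* Put
$$S_k=\frac1{H_k}\sum_{j\ge k}h_j\,\mathbb E\,G(\theta^{(j)}),\qquad E_k=\sum_{j\ge k}h_j\,e(h_j).$$
Multiply (7) for cycle $j$ by $h_j$ and sum. With $z=\theta^*$ and all cycles, this gives $S_1\le(D^2/2+E_1)/H_1$. With $z=\theta^{(k)}$ and the cycles $j>k$, it gives $S_{k+1}-\mathbb E\,G(\theta^{(k)})\le E_{k+1}/H_{k+1}$. Hence
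$$S_{k+1}-S_k=\frac{h_k}{H_k}\big(S_{k+1}-\mathbb E\,G(\theta^{(k)})\big)\le\Big(\frac1{H_{k+1}}-\frac1{H_k}\Big)E_{k+1}.$$
Sum over $k<n$ and add the bound on $S_1$. The coefficient of $h_je(h_j)$ telescopes to $1/H_j$, and $S_n=\mathbb E\,G(\theta^{(n)})$. ∎

**Completing the proof.** If $K\le2$, the output is $\theta_1$. Lipschitz continuity gives $G(\theta_1)\le D\le6D/\sqrt K$, which proves (a). Without constraints, smoothness gives $G(\theta_1)\le D^2/2\le\rho\le\rho^{4/5}$, which proves (b).

Now let $K\ge3$, and write $j=n-k+1$. Then $h_k/H_k=2/(j+1)$ and $H_1=h(n+1)/2\ge hK/6$. Both choices of $e$ are convex and vanish at $0$, so $e(h_k)\le(j/n)\,e(h)$. Lemma A.7 therefore gives
$$\mathbb E\,G(\hat\theta)\le\frac{3D^2}{hK}+2e(h).$$

For (a), $e(h)=3h/2$ and $h=D/\sqrt K$ give the bound $6D/\sqrt K$.

For (b), we have $h\le1/8$ and $m\ge\lfloor T/K\rfloor\ge T/(2K)$. Thus
$$\mathbb E\,G(\hat\theta)\le\frac{3\rho}h+128h^4+\frac{24hK}T\le\Big(24\rho^{4/5}+\frac{9D}{\sqrt T}\Big)+\frac{\rho^{4/5}}{32}+\frac{8D}{\sqrt T}.$$
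This is at most $25\rho^{4/5}+17D/\sqrt T$. ∎

### A.5 Proof of Proposition 4.2

We use Assouad's method. Take $R=1$ and set
$$B=\lceil4(T/D^2)^{1/4}\rceil,\qquad\epsilon=1/B,\qquad d=\lceil6T\epsilon^2\rceil.$$
Then $\frac15(D^2/T)^{1/4}\le\epsilon\le\frac14(D^2/T)^{1/4}\le\frac14$.

Fix $\omega\in\{\pm1\}^d$. For each coordinate $j$, let both datasets contain $B+1$ copies of $\mathrm{sp}(-\omega_j\theta[j])$ and $B-1$ copies of $\mathrm{sp}(\omega_j\theta[j])$. Start at $\theta_1=0$. The minimizer has $\theta^*[j]=\omega_j\log\frac{1+\epsilon}{1-\epsilon}$, and $\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$. Since $D\ge1$,
$$\|\theta^*\|^2\le9\epsilon^2d\le54T\epsilon^4+9\epsilon^2\le\tfrac{54}{256}D^2+\tfrac9{16}\le D^2.$$

A coordinate with $\omega_j\hat\theta[j]\le0$ contributes at least
$$\frac1d\,\mathrm{KL}\Big(\mathrm{Bern}\big(\tfrac{1+\epsilon}2\big)\,\Big\|\,\mathrm{Bern}\big(\tfrac12\big)\Big)\ge\frac{\epsilon^2}{2d}$$
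to the gap.

The output depends on $\omega$ only through the $T$ sampled losses. Flipping $\omega_j$ changes their joint law by a KL divergence of
$$\frac Td\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3T\epsilon^2}d\le\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. So for uniform $\omega$, each event $\{\omega_j\hat\theta[j]\le0\}$ has probability at least $1/4$. Summing over $j$, some $\omega$ satisfies
$$\mathbb E\,G(\hat\theta)\ge\frac{\epsilon^2}8\ge\frac D{200\sqrt T}.\qquad∎$$
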